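\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\title{Tight Small-Loss Regret for Online Quantum State Learning\\ with Absolute Loss and Limited-Rank Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online quantum state learning, a learner predicts a sequence of $n$-qubit states and is scored on measurements chosen by an adversary. Chen and Wang (2020) gave a regret bound for measurements of rank at most $M$ and, for the squared loss, a bound in terms of the loss of the best state in hindsight. We determine what these two assumptions give together for the absolute loss. If $d=2^n$ and the best state loses at most $L\le T$ over $T$ rounds, then the minimax regret is, up to universal constants,
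\[
\min\Big\{\,T,\ \ \sqrt{T\ln\big(2+ML/T+M/\sqrt T\big)},\ \ \sqrt{dM}+(dM)^{1/4}\sqrt L\,\Big\}.
\]
First, with exact feedback and $M^2\le T\le dM$, the regret is $\Theta(\sqrt T)$, so the dependence on the rank disappears. Second, with exact feedback and $T\ge dM$, it is $\Theta(\sqrt{dM})$. Hence no bound polynomial in $n$, $\log T$ and $L$ is possible, even for rank-one measurements. One deterministic learner attains the rate knowing $d$ and $M$, but neither $T$ nor $L$. We do not claim that it is computationally efficient.
\end{abstract}

\section{Introduction}
Learning an unknown state is a basic step in testing a quantum device. A full description of an $n$-qubit state has about $d^2$ parameters, where $d=2^n$, but often one only needs to predict the measurements that are actually made. Aaronson \cite{Aar07} showed that this is far easier when the measurements are independent and identically distributed.

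Aaronson, Chen, Hazan, Kale and Nayak \cite{ACH18} removed the distributional assumption. In their online model an adversary chooses the measurements, and the regret after $T$ rounds is $O(\sqrt{nT})$. They asked for bounds in terms of the loss $L_T^*$ of the best state in hindsight. Later work compared pure with mixed states \cite{MAGR25} and adapted to the entropy of the comparator \cite{GLWZ25}.

Chen and Wang \cite{CW20} studied two ways in which an instance can be easy. For measurements of rank at most $M$, they obtained regret $O(\sqrt{MT})$. For the squared loss, they extended \cite{TRW05} to a parameter-free bound $O(\sqrt{nL_T^*\log T}+n\log T)$. Bansal and Liu \cite{BL26} recently improved the first result to $O(\sqrt{T\ln(1+M)})$, and showed that this is tight for the absolute loss when the feedback is pure noise. Two questions remain.
\begin{itemize}
\item Can the dependence on the rank be improved further when the feedback is accurate?
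\item Does the small-loss bound extend to the absolute loss, the other standard loss of the model?
\end{itemize}

We answer both by finding the minimax regret for the absolute loss, up to universal constants, for every number of qubits, rank, horizon and loss budget (Corollary~\ref{cor:main}).
\begin{itemize}
\item We give two explicit families of hard instances. The first forces total error $\Omega(\sqrt{dM})$ within $dM$ rounds, although the feedback is exact. It also shows that a bound like that of \cite{CW20} fails for every loss $|z-b|^p$ with $1\le p<2$. The second family gives the correct logarithmic factor. (Section~\ref{sec:lower})

\item We prove two upper bounds that match these instances. One is independent of the dimension, and replaces the factor $\ln(1+M)$ of \cite{BL26} by $\ln(2+ML_T^*/T+M/\sqrt T)$. The other is $O(\sqrt{dM}+(dM)^{1/4}\sqrt{L_T^*})$, with no logarithms and no dependence on $T$. (Section~\ref{sec:upper})
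\end{itemize}

Absolute-loss bounds for linear prediction are a classical topic; see, e.g., \cite{Lon96}. The closest work to our horizon-free bound is by Sakaue. He obtained regret $O(\sqrt D)$ for online inverse linear optimization in the $D$-dimensional Euclidean ball \cite{Sak26a}, and minimax small-loss bounds for online convex optimization without a self-bounding assumption \cite{Sak26b}. Our use of coherent states at all scales is a version of his idea of matrix weights on polynomial features at many scales. The Euclidean rate, with $D=d^2$ and gradients of norm $\sqrt M$, would give $d\sqrt M$. We reach $\sqrt{dM}$ through an entropy estimate specific to density matrices.

\section{Preliminaries and Problem Description}\label{sec:setup}
\paragraph{States and measurements}
Let $d=2^n\ge2$, and let $\cS_d$ be the set of $d\times d$ density matrices. A two-outcome measurement is an operator $0\le E\le I$, which accepts $\rho$ with probability $\tr E\rho$. We write $\|\cdot\|_2$ for the Frobenius norm and $\|\cdot\|_\infty$ for the operator norm. If $r$ is a power of two, the $r^2$ Pauli operators on $\CC^r$ are Hermitian and unitary, and satisfy $\tr PP'=r\,\mathbf 1[P=P']$. All implied constants, and all constants named $C$, are universal.

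\paragraph{Entropy}
We write $S$ for the von Neumann entropy and $D(\cdot\|\cdot)$ for quantum or classical relative entropy, in nats. Relative entropy is jointly convex, and does not increase under channels or measurements \cite{Lin75}. The Holevo information of a finitely supported random state $W$ is $\chi=S(\EE W)-\EE S(W)$. It is at most $\EE D(W\|\tau)$ for every fixed state $\tau$.

\paragraph{Coherent and thermal states}
Our analysis uses standard facts about bosonic modes \cite{WPG12}. The learner itself is classical. The one-mode coherent state of amplitude $\alpha\in\CC$ is $e^{-|\alpha|^2/2}\sum_{N\ge0}\alpha^N\ket N/\sqrt{N!}$. For a vector $\alpha$ in a finite-dimensional complex inner product space, $\Pi(\alpha)$ denotes the multimode coherent state, as a density operator. In every orthonormal basis of modes, it is the product of the coherent states of the coordinates of $\alpha$.

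A unitary $U$ on the modes induces a unitary taking $\Pi(\alpha)$ to $\Pi(U\alpha)$. On one mode, for fixed $|c|\le1$ and $\beta$, there is a channel taking $\Pi(\alpha)$ to $\Pi(c\alpha+\beta)$.

The displaced thermal state is $\Pi_\nu(\alpha)=\EE\,\Pi(\alpha+\zeta)$, where $\zeta$ is a circular complex Gaussian vector of covariance $\nu I$. It is also a product state in every orthonormal basis of modes. In a mode of amplitude $\alpha_i$:
\begin{itemize}
\item the photon count has mean $|\alpha_i|^2+\nu$ and variance $(1+2\nu)|\alpha_i|^2+\nu(1+\nu)$;
\item the position quadrature has mean $\operatorname{Re}\alpha_i$ and variance $(1+2\nu)/4$.
\end{itemize}
Displacement preserves entropy, and $-\ln\Pi_\nu(0)$ is a constant plus $\ln(1+1/\nu)$ times the total photon number. Hence
\begin{equation}\label{eq:thermal}
D\big(\Pi_\nu(\alpha)\,\|\,\Pi_\nu(0)\big)=\|\alpha\|^2\ln(1+1/\nu).
\end{equation}
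All bosonic states below have finitely many modes and finite mean photon number, so their entropies are finite.

\paragraph{Online learning and problem set-up}
Fix an integer $1\le M\le d$. In round $t$ the learner outputs $\omega_t\in\cS_d$. The adversary then reveals a measurement $E_t$ of rank at most $M$ and feedback $b_t\in[0,1]$. The loss function is $f_t(\omega)=|\tr E_t\omega-b_t|$. Define
\[
L_T^*=\min_{\varphi\in\cS_d}\sum_{t=1}^Tf_t(\varphi),\qquad
\Reg_T=\sum_{t=1}^Tf_t(\omega_t)-L_T^*.
\]
The case $L_T^*=0$ is called realizable. A round with $E_t=0$ and $b_t=0$ costs nothing, so short sequences can be padded.

Let $\cR(T,L)$ be the least regret that a deterministic learner can guarantee on all sequences with $L_T^*\le L$. We will show that it has the order of
\[
F(T,L)=\min\{T,\,F_1(T,L),\,F_2(L)\},
\]
where
\[
F_1(T,L)=\sqrt{T\ln(2+M\epsilon_0)},\qquad \epsilon_0=\frac LT+\frac1{\sqrt T},
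\]
\[
F_2(L)=\Lambda+\sqrt{\Lambda L},\qquad \Lambda=\sqrt{dM}.
\]

\section{Lower bounds with limited-rank measurements}\label{sec:lower}
\subsection{Two constructions}
Both constructions store many small numbers in one state, so that each number is read exactly by one measurement. The first stores a unit vector with $\Theta(dM)$ coordinates.

\begin{proposition}\label{prop:flat}
Let $r\le d/2$ be a power of two. Index coordinates by pairs $(i,P)$, where $1\le i<d/r$ and $P$ is a Pauli operator on $\CC^r$. There are rank-$r$ projectors $E_{i,P}$ such that, for every real unit vector $x=(x_{i,P})$, some $\rho\in\cS_d$ satisfies
\[
\tr E_{i,P}\,\rho=\frac14\Big(1+\sum_{P'}x_{i,P'}^2\Big)+\frac{x_{i,P}}2\qquad\text{for all }(i,P).
\]
\end{proposition}

The second stores several vectors, at the cost of one additional qubit each. A vector can be read once the earlier ones are known. The construction nests the one-clean-qubit circuit of Knill and Laflamme \cite{KL98}.

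\begin{proposition}\label{prop:nested}
Let $r$ be a power of two. For $a=1,\dots,j$, let $H_a=\sum_Px_{a,P}P$ be a Hermitian operator on $\CC^r$ with $\|H_a\|_\infty\le1$. In dimension $2^jr$ there are a state $\rho$ and projectors $E_{a,P}$ such that
\[
\tr E_{a,P}\,\rho=\frac{1+x_{a,P}}2\qquad\text{for all }(a,P),
\]
and $E_{a,P}$ depends only on $a$, $P$ and $H_1,\dots,H_{a-1}$.
\end{proposition}

\subsection{Results}
Filling these constructions with random signs gives the following theorem. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $T\ge1$ and $0\le L\le T$. For every learner, possibly randomized, there is a sequence of projectors of rank at most $M$, and feedback with $L_T^*\le L$, on which the expected regret under the absolute loss is $\Omega(F(T,L))$. This holds even if the learner sees $E_t$ first and may predict any real number.
\end{theorem}

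\begin{corollary}\label{cor:power}
Let $1\le p<2$ and use the loss $|\tr E_t\omega-b_t|^p$. For $T\ge dM$, every learner has expected regret at least $\frac14(dM)^{1-p/2}$ on some realizable sequence of measurements of rank at most $M$.
\end{corollary}

At $T=dM$ we have $\log_2T\le2n$, while this lower bound is exponential in $n$ for fixed $p<2$. So the exponent $2$ in the small-loss theorem of \cite{CW20} cannot be lowered, even for $M=1$.

\section{Learning with optimal small loss bounds}\label{sec:upper}
\subsection{Algorithm and results}
Suppose first that $T$ and $L$ are known. Call a history $\mathbf f=(f_1,\dots,f_t)$ admissible if its best state has total loss at most $L$. For admissible histories, put $V(\mathbf f)=-L_T^*$ when $t=T$. For $t<T$, put
\begin{equation}\label{eq:value}
V(\mathbf f)=\min_{\omega\in\cS_d}\ \sup_{f:\ (\mathbf f,f)\text{ admissible}}\big\{f(\omega)+V(\mathbf f,f)\big\}.
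\end{equation}
The learner plays a minimizer in \eqref{eq:value}. By backward induction, its worst-case regret is $V(\emptyset)=\cR(T,L)$. Our task is to bound this value. Knowledge of $T$ and $L$ is then removed by restarts, in the spirit of the doubling trick in \cite{CW20}.

\begin{theorem}\label{thm:upper}
For the absolute loss and measurements of rank at most $M$, there is a deterministic learner, depending only on $d$ and $M$, such that $\Reg_T=O(F(T,L_T^*))$ for every $T$ and every sequence.
\end{theorem}

\begin{corollary}\label{cor:main}
For all $d=2^n\ge2$, $1\le M\le d$, $T\ge1$ and $0\le L\le T$,
\[
\cR(T,L)=\Theta\Big(\min\Big\{T,\ \sqrt{T\ln\big(2+ML/T+M/\sqrt T\big)},\ \sqrt{dM}+(dM)^{1/4}\sqrt L\Big\}\Big).
\]
\end{corollary}

The case $L=T$ recovers the rank bound of \cite{BL26}. At the other end, $\cR(T,0)=\Theta(\sqrt T)$ for $M^2\le T\le dM$, and $\cR(T,0)=\Theta(\sqrt{dM})$ for $T\ge dM$.

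\begin{remark}
Chen and Wang motivate small losses by measuring many copies in each round. If $b_t$ averages $k$ outcomes of $E_t$ on fresh copies of a fixed state, then $\EE L_T^*\le T/(2\sqrt k)$. Theorem~\ref{thm:upper} and Jensen's inequality give
\[
\EE\Reg_T=O\Big(\sqrt{T\ln\big(2+M/\sqrt k+M/\sqrt T\big)}\Big).
\]
This is $O(\sqrt T)$ in every dimension once $k,T\ge M^2$.
\end{remark}

\subsection{Regret Analysis}
The first step is minimax duality, as in \cite{AABR09}. It leads to the following objects, which we call a \emph{gradient process}. Take a finite probability space with a filtration $(\mathcal F_t)_{t=0}^T$, where $\mathcal F_0$ is trivial. Let $\omega_t$ be an $\mathcal F_{t-1}$-measurable state and $\rho$ an $\mathcal F_T$-measurable state. Let $G_t$ be an $\mathcal F_t$-measurable Hermitian matrix with
\begin{equation}\label{eq:G}
\|G_t\|_\infty\le1,\qquad\|G_t\|_2^2\le M,\qquad|\tr G_t(\omega-\varphi)|\le1\quad\text{for all }\omega,\varphi\in\cS_d.
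\end{equation}
Let $G_t'$ be drawn from the law of $G_t$ given $\mathcal F_{t-1}$, conditionally independently of $\mathcal F_T$. For an independent uniform $t\in\{1,\dots,T\}$, define
\[
z=\tr G_t(\omega_t-\rho),\quad z'=\tr G_t'(\omega_t-\rho),\quad
\Gamma=T\,\EE(z-z'),\quad A=T\,\EE|z|.
\]

\begin{lemma}\label{lem:dual}
For all $T\ge1$, $L\ge0$ and $\delta>0$, there is a gradient process with $\cR(T,L)\le\Gamma+\delta$ and $A\le\Gamma+2L$.
\end{lemma}

The quantity $\Gamma$ measures how strongly $\rho$ is correlated with the individual gradients. To bound it, we encode $\rho$ in another quantum system, through a map $\Psi$ that need not be linear. We then apply a form of Nayak's entropy argument \cite{Nay99}, which was brought to this model in \cite{ACH18}.

\begin{lemma}\label{lem:info}
Let $\Psi$ map $\cS_d$ to states of finite entropy, and let $\chi$ be the Holevo information of $\Psi(\rho)$. Assign a real-valued measurement to each pair $(G,\omega)$. Let $\mu$ and $\mu'$ be the laws of the outcome on $\Psi(\rho)$ for the pairs $(G_t,\omega_t)$ and $(G_t',\omega_t)$, respectively, with $t$ uniform. Then $D(\mu\|\mu')\le\chi/T$.
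\end{lemma}

Two choices of encoding give the two main estimates.

\begin{lemma}[No dependence on the dimension]\label{lem:dimfree}
For every gradient process and every $\epsilon>0$, with $g=\ln(2+M\epsilon)$,
\[
\Gamma\le C\Big(\sqrt{g\,(T+A/\epsilon)}+g/\epsilon\Big).
\]
\end{lemma}

Here the top $M$ eigenvectors of $\rho$ are stored in a displaced thermal state. Thermal noise makes the Holevo information independent of $d$. A rank-$M$ measurement sees the noise of only $M^2$ of these modes.

\begin{lemma}[No dependence on the horizon]\label{lem:horfree}
For every gradient process and every $0<\gamma\le1$,
\[
\Gamma\le\gamma A+72\Lambda/\gamma.
\]
\end{lemma}

Here no fixed amount of noise per round can be afforded. We use pure coherent states, with a measurement whose outcome is exactly zero when $\tr G(\omega-\rho)=0$.

These lemmas bound $\cR(T,L)$ as follows. Take the process of Lemma~\ref{lem:dual}; we may assume $\Gamma\ge0$. Substituting $A\le\Gamma+2L$ in Lemma~\ref{lem:dimfree} and solving for $\Gamma$ gives
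\[
\Gamma=O\big(\sqrt{g(T+L/\epsilon)}+g/\epsilon\big).
\]
Put $g_0=\ln(2+M\epsilon_0)$ and choose $\epsilon=\epsilon_0\sqrt{2g_0}\ge\epsilon_0$. Then $g\le2g_0$, $L/\epsilon\le T$ and $g/\epsilon\le\sqrt{2g_0T}$. Thus $\Gamma=O(F_1(T,L))$.

Likewise, Lemma~\ref{lem:horfree} gives $\Gamma\le4\gamma L+144\Lambda/\gamma$ for $\gamma\le1/2$. The choice $\gamma=\min\{1/2,\,6\sqrt{\Lambda/L}\}$ yields $\Gamma\le48\sqrt{\Lambda L}+288\Lambda$. Letting $\delta\to0$, we obtain
\begin{equation}\label{eq:known}
\cR(T,L)\le C\min\{F_1(T,L),F_2(L)\}\qquad\text{for all }T\ge1,\ L\ge0.
\end{equation}
Appendix~\ref{app:upper} proves the four lemmas and derives Theorem~\ref{thm:upper} from \eqref{eq:known}.

\begin{remark}
The upper bounds use the rank only through $\|E_t\|_2^2\le M$. They also cover measurements $(E_i)$ with any finite number of outcomes under the total variation loss $f(\omega)=\frac12\sum_i|\tr E_i\omega-b_i|$, where $b$ is a probability vector. The subgradients are $G=\frac12\sum_is_iE_i$ with $|s_i|\le1$. They satisfy \eqref{eq:G} with $M=d$, and also $|\tr G(\omega-\varphi)|\le f(\omega)+f(\varphi)$, which is all that Lemma~\ref{lem:dual} needs. Two outcomes are a special case, so Corollary~\ref{cor:main} with $M=d$ gives the minimax rate for this problem too.
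\end{remark}

\section{Summary}
We have determined, up to constants, the minimax absolute-loss regret of online quantum state learning as a function of the number of qubits, the measurement rank, the horizon and the loss of the best state. Accurate feedback can remove the rank from the $\sqrt T$ bound. A bound independent of $T$ must pay $\sqrt{dM}$, and this price can be achieved.

Our learner is defined by backward induction and is told $M$. We leave open whether the same rate is attainable in time polynomial in $d$ and $T$. For the losses $|z-b|^p$ with $1<p<2$, we have given only a lower bound.

\appendix
\section{Analysis for the lower bounds}\label{app:lower}
\subsection{Proof of Proposition~\ref{prop:flat}}
Write $\CC^d=\CC^{d/r}\otimes\CC^r$. Put $H_i=\sum_Px_{i,P}P$ and define the $d\times r$ matrices
\[
J_{i,P}=\frac{\ket0\otimes I+\ket i\otimes P}{\sqrt2},\qquad
Y=\frac{\ket0\otimes I+\sum_{i\ge1}\ket i\otimes H_i}{\sqrt{2r}}.
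\]
Each $J_{i,P}$ is an isometry, so $E_{i,P}=J_{i,P}J_{i,P}^\dagger$ is a projector of rank $r$. Since $\|H_i\|_2^2=r\sum_Px_{i,P}^2$, the matrix $\rho=YY^\dagger$ has trace one. Finally,
\[
\tr E_{i,P}\,\rho=\|J_{i,P}^\dagger Y\|_2^2=\frac{\|I+PH_i\|_2^2}{4r}=\frac{r+2rx_{i,P}+\|H_i\|_2^2}{4r}.\qquad\qed
\]

\subsection{Proof of Proposition~\ref{prop:nested}}
Use $j$ control qubits and a register $\CC^r$. The operator $U_a=H_a+\mathrm i\sqrt{I-H_a^2}$ is unitary. Let $V_a$ apply $U_a$ to the register, controlled on qubit $a$. Let $X_a$ be Pauli $X$ on that qubit. Define
\begin{align*}
\rho&=(V_1\cdots V_j)\big(\proj+^{\otimes j}\otimes I/r\big)(V_1\cdots V_j)^\dagger,\\
E_{a,P}&=(V_1\cdots V_{a-1})\,\frac{I+X_a\otimes P}2\,(V_1\cdots V_{a-1})^\dagger.
\end{align*}
In $\tr E_{a,P}\rho$ the gates $V_1,\dots,V_{a-1}$ cancel. After $V_{a+1}\cdots V_j$ has acted, the marginal on qubit $a$ and the register is still $\proj+\otimes I/r$. Indeed, these gates do not touch qubit $a$, and tracing out their controls leaves a mixture of unitary conjugates of $I/r$. The gate $V_a$ turns this marginal into
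\[
\frac1{2r}\begin{pmatrix}I&U_a^\dagger\\U_a&I\end{pmatrix}.
\]
The expectation of $X_a\otimes P$ is therefore $\tr P(U_a+U_a^\dagger)/(2r)=x_{a,P}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:power}}
We use the standard majority argument, which also appears in \cite{BL26}. Fix $h>0$ and an odd integer $N$. A \emph{block} presents one measurement $E$ for $N$ rounds, with feedback $c\pm h$ and independent uniform signs. The sign $s$ of the block is the majority of these signs.

\begin{lemma}\label{lem:blocks}
Suppose an adversary plays a random number $Q\le q$ of blocks, where $qN\le T$, and pads the remaining rounds. Suppose the decision to play a block, and its pair $(E,c)$, depend only on the signs of earlier blocks. Suppose also that there is always a state $\rho$ with $\tr E\rho=c+hs$ for every block played. Then $L_T^*\le qh(N-1)$ always, and every learner has
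\[
\EE\Reg_T\ge h\sqrt{N/3}\;\EE Q.
\]
\end{lemma}
\begin{proof}
If the signs in a block sum to $Z$, then $\rho$ loses $h(N-|Z|)\le h(N-1)$ on that block. Any real prediction has conditional expected loss at least $h$ in each round of a block. By H\"older's inequality, $\EE|Z|\ge(\EE Z^2)^{3/2}/(\EE Z^4)^{1/2}\ge\sqrt{N/3}$. Sum over the blocks, conditioning each time on the past.
\end{proof}

This adversary ignores the predictions, so averaging gives a fixed hard sequence for each learner. We will use that the largest odd integer not exceeding $y\ge1$ is at least $y/3$.

\paragraph{The first adversary}
Let $r$ be the largest power of two not exceeding $\min\{M,d/2\}$. Proposition~\ref{prop:flat} has $m=(d/r-1)r^2$ coordinates, and $dM/4\le m\le dM$. Fix $q=\min\{m,T\}$ of them, and consider vectors $x$ with entries $\pm1/\sqrt q$ there and zero elsewhere. The first term in the formula of Proposition~\ref{prop:flat} does not depend on the signs. We use it as $c$, and play one block for each chosen coordinate, with $h=1/(2\sqrt q)$.

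Let $N$ be the largest odd integer not exceeding $\min\{T/q,\,1+L/\sqrt q\}$. Lemma~\ref{lem:blocks} gives $L_T^*\le L$ and
\begin{equation}\label{eq:first}
\EE\Reg_T\ge\sqrt{qN/12}\ge\tfrac16\sqrt{\min\{T,\,m+L\sqrt m\}}=\Omega\big(\min\{\sqrt T,F_2(L)\}\big).
\end{equation}
If $M\epsilon_0<4$, then $F_1(T,L)=O(\sqrt T)$, and \eqref{eq:first} proves the theorem.

For Corollary~\ref{cor:power}, take $q=m$ and $N=1$. The sequence is realizable. By convexity, each of its $m$ rounds costs at least $h^p$ in expectation, and $mh^p=2^{-p}m^{1-p/2}\ge\frac14(dM)^{1-p/2}$.

\paragraph{The second adversary}
Now let $M\epsilon_0\ge4$. Put
\[
j=\min\{T,\lfloor\log_2(M\epsilon_0)\rfloor-1\}\ge1.
\]
Let $r$ be the largest power of two not exceeding $\min\{\sqrt{T/j},\,2/\epsilon_0\}$. We have $r\ge1$ because $j\le T$ and $\epsilon_0\le2$. Since $2^jr\le M$, Proposition~\ref{prop:nested} fits inside an $M$-dimensional subspace of $\CC^d$.

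Let $N$ be the largest odd integer not exceeding $\min\{T/(jr^2),\,1+L/(jr)\}$. By the choice of $r$, either $jr^2>T/4$ or $r\epsilon_0>1$. In the latter case, $Lr>T/2$ or $r^2>T/4$. In all cases,
\begin{equation}\label{eq:rounds}
T\ge jr^2N\ge\tfrac13\min\{T,\,jr^2+Lr\}\ge T/12.
\end{equation}

The adversary plays $j$ stages, with $c=1/2$ and $h=1/(32r)$. Stage $a$ starts with $H_a=0$ and goes through the Pauli operators in a fixed order. For each $P$, it plays a block with $E_{a,P}$, and then adds $2hsP$ to $H_a$, where $s$ is the sign of the block. The stage stops early if $\|H_a\|_\infty>1/2$. Thus $\|H_a\|_\infty\le1$ always, and Proposition~\ref{prop:nested} supplies the state required by Lemma~\ref{lem:blocks}.

We check that an early stop is unlikely. For a unit vector $v$, the value $\bra vH_a\ket v$ evolves as a martingale, with increments bounded by $2h|\bra vP\ket v|$. Moreover, $\sum_P\bra vP\ket v^2=r$. By Azuma's inequality, its final absolute value exceeds $1/4$ with probability at most $2e^{-8r}$. The unit sphere of $\CC^r$ has a $1/4$-net of at most $9^{2r}$ points, and $\|H_a\|_\infty$ is at most twice the maximum of $|\bra vH_a\ket v|$ over this net. A stage therefore stops early with probability at most $2\cdot81^re^{-8r}<1/2$.

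It follows that $\EE Q\ge jr^2/2$. Lemma~\ref{lem:blocks} gives $L_T^*\le jr(N-1)/32\le L$. Together with \eqref{eq:rounds}, it also gives
\[
\EE\Reg_T\ge\frac{jr\sqrt N}{64\sqrt3}\ge\frac{\sqrt{jT}}{384}=\Omega\big(\min\{T,F_1(T,L)\}\big).\qquad\qed
\]

\section{Analysis for the upper bounds}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:dual}}
In \eqref{eq:value}, replace $f$ by a finitely supported distribution $\pi$ on admissible next losses. The objective is bounded, affine in $\pi$, and convex and continuous in $\omega$ on the compact convex set $\cS_d$. Under these conditions the minimum and supremum commute \cite{Fan53}, so
\[
V(\mathbf f)=\sup_\pi\Big\{\min_\omega\EE_{f\sim\pi}f(\omega)+\EE_{f\sim\pi}V(\mathbf f,f)\Big\}.
\]
At each history, choose $\pi$ within $\delta/T$ of the supremum. This defines a finitely supported random sequence $f_1,\dots,f_T$ with $L_T^*\le L$, and its natural filtration. Let $\omega_t$ minimize $\omega\mapsto\EE[f_t(\omega)\mid\mathcal F_{t-1}]$, and let $\rho$ be a best state in hindsight. Then
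\[
\cR(T,L)-\delta\le R:=\EE\sum_t\big(f_t(\omega_t)-f_t(\rho)\big).
\]
By the optimality of $\omega_t$ and the sum rule for subdifferentials, we can choose subgradients $G_t\in\partial f_t(\omega_t)$ such that
\[
\tr\big(\EE[G_t\mid\mathcal F_{t-1}]\,(\omega_t-\varphi)\big)\le0\qquad\text{for all }\varphi\in\cS_d.
\]
Hence $\EE z'\le0$. By convexity, $R\le T\,\EE z\le\Gamma$.

Each $G_t$ equals $s_tE_t$ with $|s_t|\le1$, so \eqref{eq:G} holds. Also $|\tr G_t(\omega_t-\rho)|\le f_t(\omega_t)+f_t(\rho)$. Therefore $A\le R+2L\le\Gamma+2L$. \qed

\subsection{Proof of Lemma~\ref{lem:info}}
Put $W_t=\EE[\Psi(\rho)\mid\mathcal F_t]$. Let $\mathcal M_t(W)$ be the outcome law of the measurement for $(G_t,\omega_t)$ on a state $W$. For fixed $t$, the two laws in the lemma are $\EE\mathcal M_t(W_t)$ and $\EE\mathcal M_t(W_{t-1})$. The second formula holds because, given $\mathcal F_{t-1}$, the matrix $G_t'$ has the law of $G_t$ and is independent of $\rho$. Joint convexity and data processing give
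\[
T\,D(\mu\|\mu')\le\sum_t\EE D(W_t\|W_{t-1})=\sum_t\big(\EE S(W_{t-1})-\EE S(W_t)\big)=\chi.\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:dimfree}}
We first construct the encoding. Storing vectors in optical amplitudes is familiar from quantum communication \cite{AL14}, and compressing a purification is used in \cite{HRS22}.

\begin{lemma}\label{lem:encode}
For every $\epsilon>0$ there are an encoding $\Psi_\epsilon$ and a state $\tau_\epsilon$ with
\[
D(\Psi_\epsilon(\varphi)\|\tau_\epsilon)\le18\,\epsilon^{-2}\ln(2+M\epsilon)\qquad\text{for all }\varphi\in\cS_d.
\]
Moreover, for each $G$ satisfying \eqref{eq:G} there is a measurement whose outcome on $\Psi_\epsilon(\varphi)$ has mean $\tr G\varphi$ and variance at most $\epsilon^2$, for every $\varphi$.
\end{lemma}
\begin{proof}
Write $\varphi=YY^\dagger+\varphi_0$, where $Y\in\CC^{d\times M}$ and $YY^\dagger$ is the part of $\varphi$ on its top $M$ eigenvectors. Then $0\le\varphi_0\le I/M$. So the vector $v=(Y,\sqrt M\varphi_0)\in\CC^{d\times M}\oplus\CC^{d\times d}$ satisfies
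\[
\|v\|^2\le\tr YY^\dagger+\tr\varphi_0=1.
\]
Set $s=\epsilon/3$ and $\nu=1/(1+M^2s^2)$. Define $\Psi_\epsilon(\varphi)=\Pi_\nu(v/s)$ and $\tau_\epsilon=\Pi_\nu(0)$. By \eqref{eq:thermal}, the relative entropy is at most $s^{-2}\ln(2+M^2s^2)$, which gives the first claim.

Let $G=\sum_i\gamma_iu_iu_i^\dagger$ be a spectral decomposition. In the first summand, count the photons $N_{ij}$ in the modes $u_ie_j^\dagger$, for $i\le d$ and $j\le M$. The variable $s^2\sum_{ij}\gamma_i(N_{ij}-\nu)$ has mean $\tr GYY^\dagger$. Since $\nu\le1$, its variance is at most
\[
s^4\sum_{ij}\gamma_i^2\Big(\frac{3|u_i^\dagger Ye_j|^2}{s^2}+2\nu\Big)\le3s^2+2s^4M^2\nu\le5s^2.
\]
In the second summand, measure the position quadrature of the mode $G/\|G\|_2$ and multiply it by $s\|G\|_2/\sqrt M$. (If $G=0$, output zero.) The result has mean $\tr G\varphi_0$ and variance at most $s^2$. The two results are independent, so their sum has variance at most $6s^2\le\epsilon^2$.
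\end{proof}

\paragraph{Splitting into scales}
Let $\epsilon_k=4^k\epsilon$ and $\theta_k=12^k\epsilon$, and fix $K\ge1$ with $\theta_K\ge1$. For now, fix $G,\omega,\varphi$ and put $x=\tr G(\omega-\varphi)\in[-1,1]$. Measure $\Psi_{\epsilon_0}(\varphi),\dots,\Psi_{\epsilon_K}(\varphi)$ as in Lemma~\ref{lem:encode}, and subtract each outcome from $\tr G\omega$. This gives independent variables $y_0,\dots,y_K$, where $y_k$ has mean $x$ and variance at most $\epsilon_k^2$.

Let $\kappa$ be the largest $k\in\{1,\dots,K-1\}$ with $|y_{k+1}|>\theta_{k+1}$, or $0$ if there is none. For $0\le k<K$, put
\[
\xi_k=y_k\,\mathbf 1[\kappa=k],\qquad p_k=\Pr[\kappa=k].
\]
We claim that
\begin{equation}\label{eq:pk}
p_k\le|x|/\theta_k+9^{-k},\qquad p_kx^2\le2\theta_{k+2}|x|.
\end{equation}
The first bound is trivial if $k=0$ or $|x|\ge\theta_k$. Otherwise $\kappa=k$ forces $|y_{k+1}-x|\ge\theta_{k+1}/2$. By Chebyshev's inequality, this has probability at most $4\cdot9^{-k-1}$.

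The second bound is trivial if $|x|\le2\theta_{k+2}$. Otherwise $k+2\le K$, and $\kappa=k$ forces $|y_{k+2}|\le\theta_{k+2}<|x|/2$. Chebyshev's inequality then gives $p_kx^2\le4\epsilon_{k+2}^2\le2\theta_{k+2}|x|$.

The event $\{\kappa=k\}$ depends only on $y_{k+1},\dots,y_K$, so it is independent of $y_k$. Together with \eqref{eq:pk}, this yields
\begin{gather}
\sum_k\EE\xi_k=x,\qquad |x|\le\sum_k\EE|\xi_k|\le|x|+\sum_kp_k\epsilon_k\le3(|x|+\epsilon),\label{eq:means}\\
\EE\xi_k^2\le p_k(x^2+\epsilon_k^2)\le289\,\theta_k(|x|+\epsilon).\label{eq:second}
\end{gather}

\paragraph{Summing the scales}
Now let $\xi_k$ and $\xi_k'$ be these outcomes for the random triples $(G_t,\omega_t,\rho)$ and $(G_t',\omega_t,\rho)$. They come from measurements on $\bigotimes_{i=k}^K\Psi_{\epsilon_i}(\rho)$. Since $\ln(2+M\epsilon_i)\le(1+2i)g$, Lemma~\ref{lem:encode} bounds the Holevo information of this encoding by
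\[
\chi_k\le\sum_{i\ge k}\frac{18(1+2i)g}{16^i\epsilon^2}=O\Big(\frac{(k+1)g}{16^k\epsilon^2}\Big).
\]
For any laws $\mu,\mu'$ and any function $u$, the Cauchy--Schwarz inequality and the bound $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\le D(\mu\|\mu')$ give
\[
|\EE_\mu u-\EE_{\mu'}u|^2\le2\big(\EE_\mu u^2+\EE_{\mu'}u^2\big)D(\mu\|\mu').
\]
Put $w=\EE|z|+\EE|z'|+2\epsilon$. Apply this inequality with Lemma~\ref{lem:info} and \eqref{eq:second}. For both $u(\xi)=\xi$ and $u(\xi)=|\xi|$, we get
\[
\sum_k|\EE u(\xi_k)-\EE u(\xi_k')|\le\sum_k\sqrt{\frac{578\,\theta_kw\,\chi_k}T}\le\Delta:=C\sqrt{\frac{gw}{\epsilon T}},
\]
because $\sum_k\sqrt{(k+1)(12/16)^k}$ converges.

By \eqref{eq:means}, the first choice of $u$ gives $\Gamma\le T\Delta$. The second gives $\EE|z'|\le3(A/T+\epsilon)+\Delta$, and so $w\le5(A/T+\epsilon)+\Delta$. Therefore
\[
(T\Delta)^2\le5C^2g\,(T+A/\epsilon)+C^2(g/\epsilon)\,T\Delta.
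\]
Solving for $T\Delta$ proves Lemma~\ref{lem:dimfree}. \qed

\subsection{Proof of Lemma~\ref{lem:horfree}}
For $\sigma>0$, encode $\varphi$ as the pure state $\Pi(\varphi/\sigma)$, with mode space $\CC^{d\times d}$. The Holevo information is then $S(W_\sigma)$, where $W_\sigma=\EE\,\Pi(\rho/\sigma)$.

\begin{lemma}\label{lem:entropy}
For every finitely supported random $\rho\in\cS_d$, we have $\int_0^\infty S(W_\sigma)\,d\sigma\le8\pi\sqrt d$.
\end{lemma}
\begin{proof}
Let $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ hold the eigenvalues of $\rho$, and put $\tau=\EE\,\Pi(\Sigma/\sigma)$. Let $\cT_L$ and $\cT_R$ be the channels that average over the mode transformations $X\mapsto UX$ and $X\mapsto XU$, respectively, with $U$ a Haar-random unitary. These channels commute, and $\cT_L\cT_RW_\sigma=\cT_L\cT_R\tau$.

Any such group average $\cT$ satisfies $S(\cT W)-S(W)=D(W\|\cT W)\ge0$, because $\cT W$ is invariant under the group \cite{GMS09}. By data processing,
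\[
S(\cT_L\cT_R\tau)-S(\cT_R\tau)=D(\cT_R\tau\|\cT_R\cT_L\tau)\le D(\tau\|\cT_L\tau)\le S(\cT_L\tau).
\]
The mode unitary $X\mapsto X^{\mathsf T}$ fixes $\tau$ and exchanges the two averages, so $S(\cT_R\tau)=S(\cT_L\tau)$. Thus
\begin{equation}\label{eq:twirl}
S(W_\sigma)\le S(\cT_L\cT_R\tau)\le2S(\cT_L\tau).
\end{equation}

The entropy of $\cT_L\tau=\EE\,\Pi(U\Sigma/\sigma)$ is at most the Shannon entropy of its $d^2$ photon counts. Let $N_i$ be the total count in column $i$. That column of $U\Sigma/\sigma$ has norm $\lambda_i/\sigma$. So, given $\Sigma$, the variable $N_i$ is Poisson with mean $\lambda_i^2/\sigma^2$.

Let $\phi(y)=(1+y)\ln(1+y)-y\ln y$. This function is concave, and is the largest entropy of a nonnegative integer variable with mean $y$. Given $N_i$, the counts in column $i$ take at most $\binom{N_i+d}{d}\le e^{d\phi(N_i/d)}$ values. Subadditivity, followed by Jensen's inequality conditional on $\Sigma$, gives
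\[
S(\cT_L\tau)\le\sum_{i=1}^d\Big[\phi\Big(\frac{\EE\lambda_i^2}{\sigma^2}\Big)+d\,\EE\,\phi\Big(\frac{\lambda_i^2}{d\sigma^2}\Big)\Big].
\]
For $c\ge0$, a substitution and integration by parts give
\[
\int_0^\infty\phi(c^2/\sigma^2)\,d\sigma=2c\int_0^\infty\ln(1+u^{-2})\,du=2\pi c.
\]
Consequently,
\[
\int_0^\infty S(\cT_L\tau)\,d\sigma\le2\pi\sum_i\sqrt{\EE\lambda_i^2}+2\pi\sqrt d\;\EE\sum_i\lambda_i\le4\pi\sqrt d.
\]
The last step uses Cauchy--Schwarz and $\sum_i\lambda_i^2\le\sum_i\lambda_i=1$. Now apply \eqref{eq:twirl}.
\end{proof}

We next define the measurement for a pair $(G,\omega)$. If $G=0$, output zero. Otherwise, keep only the mode $G/\|G\|_2$. Multiply its amplitude by $-\|G\|_2/\sqrt M$, and displace it by $\tr G\omega/(\sigma\sqrt M)$. On input $\Pi(\varphi/\sigma)$, this produces the one-mode coherent state of real amplitude
\[
u=\frac{x}{\sigma\sqrt M},\qquad x=\tr G(\omega-\varphi).
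\]
Measure the observable $\ket1\bra2+\ket2\bra1$, written in the photon number basis. The outcome $\xi\in\{-1,0,1\}$ satisfies
\[
\EE\xi=\sqrt2\,u^3e^{-u^2},\qquad\EE\xi^2=(u^2+u^4/2)\,e^{-u^2}.
\]
Integrating over the scale recovers both $x$ and $|x|$ exactly:
\begin{equation}\label{eq:integrals}
\int_0^\infty\EE\xi\,d\sigma=\frac x{\sqrt{2M}},\qquad
\int_0^\infty\EE\xi^2\,d\sigma=\frac{5\sqrt\pi}8\,\frac{|x|}{\sqrt M}.
\end{equation}

Now let $\xi$ and $\xi'$ be the outcomes for $(G_t,\omega_t,\rho)$ and $(G_t',\omega_t,\rho)$, and put $\eta=\gamma/2\le1/2$. We use the variational inequality $\EE_\mu v\le D(\mu\|\mu')+\ln\EE_{\mu'}e^v$, and the bound $e^{y-y^2}\le1+y$ for $y\ge-1/2$. With Lemma~\ref{lem:info}, they give
\[
\eta\,\EE\xi-\eta^2\,\EE\xi^2\le\frac{S(W_\sigma)}T+\ln\EE(1+\eta\xi')\le\frac{S(W_\sigma)}T+\eta\,\EE\xi'.
\]
Integrate over $\sigma$ and multiply by $T\sqrt{2M}/\eta$. By \eqref{eq:integrals} and Lemma~\ref{lem:entropy},
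\[
\Gamma\le\frac{5\sqrt{2\pi}}8\,\eta A+\frac{8\sqrt2\,\pi\Lambda}\eta\le\gamma A+\frac{72\Lambda}\gamma.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:upper}}
Every learner has regret at most $T$, so it suffices to attain $\min\{F_1,F_2\}$. Both functions are at least $1$ and nondecreasing in their arguments. For $F_1$ as a function of $T$, this follows by differentiation from $\ln(2+y)\ge y/(2+y)$.

Regret is subadditive over consecutive intervals of rounds, and one extra round adds at most $1$. The best loss on an interval is at most the best loss on any interval containing it.

\paragraph{Doubling}
Let $\Phi\ge1$ be a function of the data in an interval that is monotone under inclusion. Suppose that for every budget $B\ge1$, some learner has regret $O(B)$ on all sequences with $\Phi\le B$. Run these learners with $B=1,2,4,\dots$, restarting after the round in which $\Phi$ of the current interval exceeds $B$. Each interval has regret $O(B)$, and the last budget is at most twice the value of $\Phi$ on the whole sequence. The total regret is therefore $O(\Phi)$. We apply this principle three times.

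\paragraph{Attaining $F_2$}
Deterministic learners are maps from finite histories to $\cS_d$, so they form a compact space in the product topology. Fix $L$. For each $T$, consider the learners with regret at most $CF_2(L)$ on all sequences of length at most $T$ and best loss at most $L$. These sets are closed and nested. They are nonempty by \eqref{eq:known} and padding. Hence one learner works for all $T$. Doubling with $\Phi=F_2(L^*)$ gives a learner $\mathcal A_2$ with regret $O(F_2(L_T^*))$ on every sequence.

\paragraph{Attaining $F_1$}
Fix $T_0$. On sequences of length at most $T_0$, \eqref{eq:known} and doubling with $\Phi=F_1(T_0,L^*)$ give regret $O(F_1(T_0,L^*))$. Run these learners on successive epochs of lengths $1,2,4,\dots$. For $1\le k\le T$ we have
\[
F_1(T/k,L)^2\le\frac{1+2\ln k}{k}\,F_1(T,L)^2.
\]
The resulting learner $\mathcal A_1$ therefore has regret
\[
O\Big(\sum_{i:\,2^i\le T}F_1(2^i,L_T^*)\Big)=O(F_1(T,L_T^*)).
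\]

\paragraph{Attaining the minimum}
Given $B$, run $\mathcal A_1$ until the value of $F_1$ on the data seen so far exceeds $B$, and then start $\mathcal A_2$. On a sequence with $\min\{F_1,F_2\}\le B$, either no switch occurs or $F_2\le B$. In both cases the regret is $O(B)$. Doubling with $\Phi=\min\{F_1,F_2\}$ completes the proof. \qed

\end{document}
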